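# A SHORT ANALYSIS OF THE GREEDY ALGORITHM FOR THE SUBMODULAR SET COVERING PROBLEM

Claude

*Autonomous unpublished manuscript*

Wolsey proved four bounds on the greedy heuristic for $\min\{\sum_{j\in S}f_j: z(S)=z(N),\ S\subseteq N\}$, where the costs $f_j$ are positive and $z$ is nondecreasing and submodular on a finite set $N$. Three of them are logarithmic. The fourth, for integer-valued $z$, is the harmonic number $H(\max_j z(\{j\})-z(\emptyset))$.

We derive all four, with the same constants, from one observation: the costs paid by the heuristic are the areas of disjoint rectangles lying under an explicit curve. The proof uses no duality, no summation by parts and no charging scheme.

## 1. Introduction

Let $N$ be a finite set with costs $f_j>0$. Let $z:\mathcal P(N)\to\mathbb R$ be nondecreasing and *submodular*, meaning that $z(A)+z(B)\ge z(A\cup B)+z(A\cap B)$ for all $A,B$. The submodular set covering problem is

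$$(Q)\qquad Z=\min_{S\subseteq N}\Big\{\sum_{j\in S}f_j:\ z(S)=z(N)\Big\}.$$

Wolsey's analysis of the greedy heuristic for $(Q)$ [14, Theorem 1] contains the harmonic bounds of Johnson [8], Lovász [9], Chvátal [1] and Dobson [2], as well as the optimality of the greedy algorithm for matroids. See [5, 15] for surveys. The purpose of this paper is to give a simpler proof of the whole theorem, which is restated as Theorem 1 below.

The harder bounds are those that depend on the marginal gains of single elements, parts i) and iv). The earlier proofs known to us follow the gain $x_0\ge x_1\ge\cdots$ of each element through the entire run, and they have two stages. First the greedy cost is distributed over the elements according to the drops $x_{t-1}-x_t$. Then each share is bounded by comparing $\sum_t(x_{t-1}-x_t)/x_{t-1}$ with a logarithm or a harmonic sum.

Wolsey carries out the first stage with a dual solution of a linear program and summation by parts. It can also be phrased as a direct charging argument, as in Wan, Du, Pardalos and Wu [13] and in [3, Chapter 2]. The shortest variant we know orders an optimal solution and measures the gain of each of its elements on top of both the greedy set and the preceding elements. This avoids summation by parts, but it keeps both stages and introduces a doubly indexed family of auxiliary sets.

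The proof below has neither stage. It examines a single iteration and asks how much can remain uncovered when the heuristic is paying $p$ per unit. Suppose that the gains are integers not exceeding $d$, and write down the numbers $f_j/1,\dots,f_j/d$ for each $j$ in an optimal solution. The amount uncovered is at most the number of entries in this list that are at least $p$. The entries add up to $H(d)Z$, and this is the bound. The logarithmic bounds come from replacing the count by truncated hyperbolas.

Several ingredients are old. Fitting a histogram of greedy prices under another curve is the method of Feige, Lovász and Tetali [4] for min-sum set cover, used for submodular functions in [11, 6]. The price appears as a continuous parameter in [7]. Lovász [9] bounds the amount uncovered in terms of the current gain when costs are equal. Our argument for parts ii) and iii) is essentially the textbook one [12, Chapter 2], in which the $r$-th unit from the end costs at most $Z/r$. What we have not seen before is the use of one curve for each optimal element, which makes that easy argument yield i) and iv) for arbitrary costs.

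Section 2 contains the complete proof. Section 3, which is not needed for Theorem 1, shows that the same argument covers the linear programming and continuous versions in [14], and that it does not require the gains to decrease.

## 2. The greedy heuristic and its cost as an area

Let $\varrho_j(S)=z(S\cup\{j\})-z(S)$, and fix an optimal solution $O$ of $(Q)$. We assume that $z(\emptyset)<z(N)$, since otherwise the heuristic returns the optimal set $\emptyset$. We use two standard properties of $z$ [10].

**Proposition 1.**

a) $0\le\varrho_j(B)\le\varrho_j(A)$ *for all $j$ and all $A\subseteq B\subseteq N$.*

b) $z(N)-z(S)\le\sum_{j\in O}\varrho_j(S)$ *for all $S\subseteq N$.*

**Proof.** Gains are nonnegative because $z$ is nondecreasing. If $j\in B$ then $\varrho_j(B)=0$; otherwise a) is submodularity for $A\cup\{j\}$ and $B$. For b), add the elements of $O$ to $S$ one at a time. The value rises to $z(N)$, and by a) element $j$ contributes at most $\varrho_j(S)$. ∎

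**The greedy heuristic for $(Q)$**

Start with $S^0=\emptyset$.

*Iteration $t=1,2,\dots$* Among the $j$ with $\varrho_j(S^{t-1})>0$, choose $j_t$ to minimise $f_j/\varrho_j(S^{t-1})$, breaking ties arbitrarily. Call the minimum ratio the *price* $\theta^t$. Put $S^t=S^{t-1}\cup\{j_t\}$. If $z(S^t)=z(N)$, put $T=t$ and stop.

By b) a choice is always available, and by a) no price exceeds $\theta^T$. Write $Z^G=\sum_{t=1}^Tf_{j_t}$ for the cost of the greedy solution. Write $D_t=z(N)-z(S^t)$ for the amount uncovered after iteration $t$, so that $D_0>\dots>D_T=0$.

**Theorem 1** (Wolsey [14]). *For every run of the greedy heuristic on $(Q)$,*

i) $Z^G/Z\le1+\ln k_1$, *where* $k_1=\max_{j,r}\{\varrho_j(\emptyset)/\varrho_j(S^r):\ \varrho_j(S^r)>0\}$;

ii) $Z^G/Z\le1+\ln k_2$, *where* $k_2=\theta^T/\theta^1$;

iii) $Z^G/Z\le1+\ln k_3$, *where* $k_3=\dfrac{z(N)-z(\emptyset)}{z(N)-z(S^{T-1})}=\dfrac{D_0}{D_{T-1}}$.

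*If moreover $z$ takes integer values, then*

iv) $Z^G/Z\le H(d)=1+\frac12+\dots+\frac1d$, *where* $d=\max_j z(\{j\})-z(\emptyset)$.

All four parts rest on the following observation.

**Proposition 2.** *Let $g:(0,\infty)\to[0,\infty)$ be nonincreasing. If $g(\theta^t)\ge D_{t-1}$ for $t=1,\dots,T$, then $Z^G\le\int_0^\infty g(p)\,dp$.*

**Proof.** The rectangle $(0,\theta^t]\times(D_t,D_{t-1}]$ has area $\theta^t\varrho_{j_t}(S^{t-1})=f_{j_t}$. It lies under the graph of $g$, because its upper right corner does. These $T$ rectangles are disjoint. ∎

**Proof of Theorem 1.** Consider any iteration $t$, and write $S=S^{t-1}$, $\theta=\theta^t$ and $D=D_{t-1}$. Proposition 1 b) and the greedy rule give

$$D\le\sum_{j\in O}\varrho_j(S),\qquad \theta\varrho_j(S)\le f_j\ \text{ for all }j,\qquad\text{and hence}\qquad\theta D\le Z.\tag{1}$$

For each part we give a function $g$, independent of $t$, that has the required area and satisfies $g(\theta)\ge D$.

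iv). Let $g(p)$ be the number of pairs $(j,i)\in O\times\{1,\dots,d\}$ with $p\le f_j/i$. Each pair contributes $f_j/i$ to the area, which is therefore $H(d)Z$. By (1), $g(\theta)$ counts every pair with $i\le\varrho_j(S)$. As $\varrho_j(S)\in\{0,\dots,d\}$, we get $g(\theta)\ge\sum_{j\in O}\varrho_j(S)\ge D$.

For the other parts, let $k\ge1$ be the relevant one of $k_1,k_2,k_3$. For $c>0$ and $m\ge0$ define the truncated hyperbola

$$h_{c,m}(p)=\begin{cases}\min\{m,\ c/p\}&\text{if }pm\le kc,\\ 0&\text{otherwise.}\end{cases}$$

It is nonincreasing. Its area is $c+\int_{c/m}^{kc/m}(c/p)\,dp=c(1+\ln k)$, or zero if $m=0$.

i). Let $g=\sum_{j\in O}h_{f_j,\varrho_j(\emptyset)}$, whose area is at most $Z(1+\ln k_1)$. If $\varrho_j(S)>0$, then

$$\theta\varrho_j(\emptyset)\le k_1\theta\varrho_j(S)\le k_1f_j,$$

so the $j$-th term of $g(\theta)$ is $\min\{\varrho_j(\emptyset),f_j/\theta\}\ge\varrho_j(S)$. Thus $g(\theta)\ge\sum_{j\in O}\varrho_j(S)\ge D$.

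ii) and iii). Let $g=h_{Z,D_0}$, whose area is $Z(1+\ln k)$. By (1), applied to iterations $1$ and $t$ respectively,

$$\theta D_0\le k_2\theta^1D_0\le k_2Z\qquad\text{and}\qquad\theta D_0\le k_3\theta D\le k_3Z.$$

In both cases, therefore, $g(\theta)=\min\{D_0,Z/\theta\}\ge D$. ∎

Part iv) can also be read without any integral. Sort the $d|O|$ numbers $f_j/i$ as $c_1\ge c_2\ge\cdots$. If the $r$-th unit from the end is covered in iteration $t$, then $D_{t-1}\ge r$, so at least $r$ of these numbers are at least $\theta^t$. That unit therefore costs at most $c_r$, and $Z^G\le\sum_rc_r=H(d)Z$.

## 3. Further remarks and extensions

The proof never compares the gains of an element in two consecutive iterations. Nor does it need the competing solution to be integral. It therefore establishes the following purely numerical statement, in which neither the gains nor the prices are assumed to be monotone.

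**Theorem 2.** *Let $D_0>\dots>D_T=0$ with $T\ge1$. Let $f_j,\theta^t>0$ and $a_{tj},y_j\ge0$ satisfy*

$$D_{t-1}\le\sum_{j\in N}a_{tj}y_j,\qquad\theta^ta_{tj}\le f_j\qquad(1\le t\le T,\ j\in N).$$

*Put $C=\sum_t\theta^t(D_{t-1}-D_t)$, $F=\sum_jf_jy_j$ and $m_j=\max_ta_{tj}$. Then*

$$C\le F\left(1+\ln\min\left\{\max_{t,j:\,a_{tj}>0}\frac{m_j}{a_{tj}},\ \max_t\frac{\theta^t}{\theta^1},\ \frac{D_0}{D_{T-1}}\right\}\right).$$

*If all the $a_{tj}$ are integers, then also $C\le\sum_jf_jy_jH(m_j)$, where $H(0)=0$.*

**Proof.** The rectangles of Proposition 2 have total area $C$. The hypotheses take the place of (1), and give $\theta^tD_{t-1}\le F$. Repeat the proof of Theorem 1 with $a_{tj},m_j,F$ in place of $\varrho_j(S),\varrho_j(\emptyset),Z$, and with the three displayed ratios as $k_1,k_2,k_3$. The functions $g$ are now, in the same order,

$$\sum_jy_j\,\big|\{i\in\{1,\dots,m_j\}:p\le f_j/i\}\big|,\qquad\sum_jy_j\,h_{f_j,m_j}(p),\qquad h_{F,D_0}(p).\qquad∎$$

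*The linear relaxation.* Take $a_{tj}=\varrho_j(S^{t-1})$, so that $C=Z^G$. All four bounds of Theorem 1 then hold with $Z$ replaced by

$$Z^L=\min\Big\{\sum_jf_jy_j:\ \sum_j\varrho_j(S^{t-1})y_j\ge D_{t-1}\ \ (1\le t\le T),\ \ y\ge0\Big\}.$$

This is the stronger conclusion that Wolsey's dual solutions provide, so it is not lost by avoiding duality.

*The continuous problem.* Let $w:\mathbb R^N_+\to\mathbb R$ be nondecreasing, piecewise linear and concave, with $w(x)+w(y)\ge w(x\vee y)+w(x\wedge y)$. Let $\varrho_j(x)$ be its right partial derivative in coordinate $j$. The problem is to reach a value $w_0>w(0)$ at least cost $\sum_jf_jy_j$. The continuous heuristic of [14] starts at $y^0=0$. In step $t$ it raises a coordinate of least ratio $\theta^t=f_j/\varrho_j(y^{t-1})$ for as long as the slope stays constant. Suppose that it stops with $w(y^T)=w_0$.

Monotonicity, submodularity and concavity give, for all $x,y\ge0$,

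$$w(y)-w(x)\le w(x\vee y)-w(x)\le\sum_j\big[w\big(x+(y_j-x_j)^+e_j\big)-w(x)\big]\le\sum_j\varrho_j(x)y_j,$$

where $e_j$ is the $j$-th unit vector. Submodularity and concavity also give $\varrho_j(x)\le\varrho_j(x_je_j)\le\varrho_j(0)$. Hence Theorem 2 applies to every feasible $y$, with $D_t=w_0-w(y^t)$, $a_{tj}=\varrho_j(y^{t-1})$ and $m_j=\varrho_j(0)$. Since $C$ is the cost of $y^T$, we recover Theorem 2 of [14].

*Inexact choices and gains that may increase.* Let $z$ be nondecreasing and integer-valued, but not necessarily submodular. Suppose that each iteration chooses an element whose ratio is at most $\alpha$ times the least ratio $\theta^t$. Suppose also that, for some $\gamma>0$, we have $\sum_{j\in O}\varrho_j(S^{t-1})\ge\gamma D_{t-1}$ for all $t$. Apply Theorem 2 with $a_{tj}=\varrho_j(S^{t-1})$, and with $y_j=1/\gamma$ on $O$ and $y_j=0$ elsewhere. It gives

$$Z^G\le\alpha C\le\frac{\alpha}{\gamma}\,H\Big(\max_{j\in O,\ t}\varrho_j(S^{t-1})\Big)\,Z.$$

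## References

[1] V. Chvátal, A greedy heuristic for the set-covering problem, *Math. Oper. Res.* **4** (1979), 233–235.

[2] G. Dobson, Worst-case analysis of greedy heuristics for integer programming with nonnegative data, *Math. Oper. Res.* **7** (1982), 515–531.

[3] D.-Z. Du, K.-I Ko and X. Hu, *Design and Analysis of Approximation Algorithms*, Springer, 2012.

[4] U. Feige, L. Lovász and P. Tetali, Approximating min sum set cover, *Algorithmica* **40** (2004), 219–234.

[5] T. Fujito, Approximation algorithms for submodular set cover with applications, *IEICE Trans. Inf. Syst.* **E83-D** (2000), 480–487.

[6] N. Grammel, L. Hellerstein, D. Kletenik and P. Lin, Scenario submodular cover, arXiv:1603.03158, 2016.

[7] K. Jain, M. Mahdian, E. Markakis, A. Saberi and V. V. Vazirani, Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP, *J. ACM* **50** (2003), 795–824.

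[8] D. S. Johnson, Approximation algorithms for combinatorial problems, *J. Comput. System Sci.* **9** (1974), 256–278.

[9] L. Lovász, On the ratio of optimal integral and fractional covers, *Discrete Math.* **13** (1975), 383–390.

[10] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher, An analysis of approximations for maximizing submodular set functions I, *Math. Programming* **14** (1978), 265–294.

[11] M. Streeter and D. Golovin, An online algorithm for maximizing submodular functions, *Advances in Neural Information Processing Systems* **21** (2008).

[12] V. V. Vazirani, *Approximation Algorithms*, Springer, 2001.

[13] P.-J. Wan, D.-Z. Du, P. Pardalos and W. Wu, Greedy approximations for minimum submodular cover with submodular cost, *Comput. Optim. Appl.* **45** (2010), 463–474.

[14] L. A. Wolsey, An analysis of the greedy algorithm for the submodular set covering problem, *Combinatorica* **2** (1982), 385–393.

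[15] N. E. Young, Greedy set-cover algorithms, in *Encyclopedia of Algorithms*, Springer, 2008.
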